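# Exact Constants in the Sample Complexity of Learning Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many samples are needed to learn a deterministic and decomposable probabilistic circuit with known structure and $d$ free parameters. For every structure, the minimax expected total variation error from $M$ samples is $\sqrt{d/(2\pi M)}+O(d/M)$, with an absolute constant in the remainder. The sample complexity for error $\epsilon\to0$ and failure probability $\delta$ is $(1+o(1))\,d/(2\pi\epsilon^2)$ whenever $\log(1/\delta)=o(d)$. When $\log(1/\delta)$ dominates $d$, we find the exact constants for total variation, reverse KL divergence and, as $d\to\infty$, Hellinger distance. Maximum likelihood attains all of these constants. We also compute its expected total variation error at each individual distribution, up to $O(d/M)$.

## 1 INTRODUCTION

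Probabilistic circuits (PCs) describe distributions by networks of sums and products, under structural conditions that make inference tractable [8]. The study of their sample complexity began with tree-shaped circuits [1]. For deterministic and decomposable PCs of known structure and size $S$, Leland and Choi [14] gave the rate $(S+\log(1/\delta))/\epsilon^2$ in Hellinger distance and $(S+\log(1/\delta))/\epsilon$ in reverse KL divergence. Their bounds for total variation differ by a factor of $1/\epsilon$.

That gap remains in their later paper [15]. The lower bounds there also require $\epsilon^2$ to be at most of the order of the smallest probability of reaching a node, which can be exponentially small. They raise the possibility that some structures are easier to learn at larger $\epsilon$.

We show that every structure is equally hard, and that in total variation this holds down to the leading constant. The constant was known for a single sum node, that is, a categorical distribution, by work of Kamath et al. [11] and Han et al. [9]. Distribution-dependent bounds for that case appear in [3]. Our results are uniform over size, depth and sharing of subcircuits. The results on expected error also cover discrete Bayesian networks on any given graph, for which lower bounds up to constants were proved for particular graphs in [6].

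## 2 PRELIMINARIES

**Notation** The true distribution is $P=P_\theta$, the maximum likelihood estimate (MLE) is $\hat P$, and $\hat Q$ is the output of an arbitrary learner. The letter $C$ denotes absolute constants, and $\mathrm{kl}$ is the KL divergence between Bernoulli laws. With $M$ samples and $d$ parameters, put
$$r=d/M,\qquad \rho=\sqrt{r/(2\pi)},\qquad \Lambda=\log(1/\delta).$$

### 2.1 SAMPLE COMPLEXITY

We use $D_{\mathsf{TV}}(Q\|P)=\frac12\sum|Q-P|$, $D_{\mathsf{KL}}(Q\|P)=\sum Q\log(Q/P)$ and $D_{\mathsf H}(Q\|P)^2=1-\sum\sqrt{QP}$. They satisfy
$$2D_{\mathsf{TV}}^2\le D_{\mathsf{KL}},\qquad 2D_{\mathsf H}^2\le D_{\mathsf{KL}},\qquad D_{\mathsf{TV}}\le\sqrt2\,D_{\mathsf H}.\tag{1}$$

**Definition 2.1.** For a structure $\mathcal G$, let $\Phi_{\mathcal G}(D,\epsilon,\delta)$ be the least $M$ for which some learner achieves $\Pr[D(\hat Q\|P_\theta)\le\epsilon]\ge1-\delta$ for all weights $\theta$. The learner may be randomized and may output any distribution.

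### 2.2 PROBABILISTIC CIRCUITS

**Definition 2.2.** A PC is a rooted directed acyclic graph whose leaves are indicators of Boolean literals. A product node multiplies its children, and a sum node takes a convex combination of them. The *scope* of a node is the set of variables below it. All our PCs are:

- *smooth*: the children of a sum have equal scopes;
- *decomposable*: the children of a product have disjoint scopes;
- *deterministic*: with all weights positive, the children of a sum have disjoint supports.

The number of free parameters is $d=\sum_n(\mathsf{ch}(n)-1)\ge1$, where $\mathsf{ch}(n)$ counts the children of sum node $n$. After contracting sums with one child, the number of weights is between $d$ and $2d$. We replace each sum with $k$ children by a chain of $k-1$ binary sums. This changes neither the family of distributions nor the MLE, and leaves exactly $d$ sum nodes.

## 3 LEARNING PROBABILISTIC CIRCUITS

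### 3.1 CIRCUITS REDUCE TO COIN TOSSING

**Definition 3.1** (Coin model). Coins $1,\dots,d$ are considered in order. Coin $i$ is tossed if $A_i=1$, where $A_i\in\{0,1\}$ is a known function of the earlier outcomes and is not identically zero. Its two outcomes are called *edges*, and have probabilities $\theta_i$ and $1-\theta_i$. We write $\theta_e$ for the probability of edge $e$, and $\mathsf{tree}(x)$ for the set of edges in a complete run $x$. Thus $P_\theta(x)=\prod_{e\in\mathsf{tree}(x)}\theta_e$.

Whenever $e$ and $i$ occur together, $i$ is the coin of $e$, and $\bar e$ is its other edge.

A PC is a coin model. Order its sums with ancestors first and sample from the root, following all children of a product and one child of a sum. Decomposability ensures that no node is reached twice, and smoothness that each variable is assigned. Different runs give different assignments, by determinism at the first coin where they differ.

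A discrete Bayesian network with a given graph and unrestricted tables is also a coin model, with a chain of coins for each row of each table.

The *flows* are $f_i=P(A_i=1)$ and $f_e=f_i\theta_e$. Let $m_i$ and $k_e$ count the samples that use coin $i$ and edge $e$. The MLE is $\hat\theta_e=k_e/m_i$ [13], and we take $\hat\theta_e=1/2$ if $m_i=0$. Let $\mathcal F_i$ record coins $1,\dots,i$ in all samples. Then $m_i$ is $\mathcal F_{i-1}$-measurable, and $k_e\sim\mathrm{Bin}(m_i,\theta_e)$ given $\mathcal F_{i-1}$.

Let $\mathcal P$ be the convex hull of the indicator vectors $\mathbf 1_{\mathsf{tree}(x)}$. For $y\in\mathcal P$ write $y_i=y_e+y_{\bar e}$.

**Lemma 3.2.** *In a PC, let $y\in\mathcal P$, and let $\theta_e=y_e/y_i$ whenever $y_i>0$. Then $P_\theta$ has flows $y$. In particular, $\hat P(A_i=1)=m_i/M$.*

*Proof.* Since no node is reached twice, $A_i$ equals the number of active paths from the root to $i$. Group these paths by their last sum edge, if any. This expresses $A_i$ as a fixed affine function of the indicators of earlier edges. So $y_i$ and $f_i$ are the same function of the earlier $y_e$ and $f_e$, respectively. Induct on $i$. □

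### 3.2 EVERY CIRCUIT HAS BALANCED WEIGHTS

For $P(x)>0$ define
$$V(x)=\sum_{e\in\mathsf{tree}(x)}V_e,\qquad V_e=\frac{\theta_{\bar e}}{f_e}=\frac1{f_e}-\frac1{f_i},\qquad W(x)=\sum_{e\in\mathsf{tree}(x)}\frac1{f_e},$$
and let $\Gamma(\theta)=\mathbb E_P\sqrt V$. Summing over edges gives
$$V\le W,\qquad \mathbb E_PW\le2d,\qquad \mathbb E_PV\le d,\qquad\Gamma(\theta)\le\sqrt d.\tag{2}$$
If $\theta\in(0,1)^d$, then $\mathbb E_PV=d$. Call such a $\theta$ *balanced* if $V(x)=d$ for every run $x$. Balanced weights have all $f_e\ge1/(2d)$, as one sees by applying $V_e\le d$ to the lighter edge of each coin.

**Lemma 3.3** (Balanced weights). *Every PC structure and every discrete Bayesian network has balanced weights.*

*Proof.* For PCs we adapt the determinant argument of Kiefer and Wolfowitz [12]. Maximize
$$\Psi(y)=\prod_i\frac{y_ey_{\bar e}}{y_i}$$
over $\mathcal P$, reading $0/0$ as $0$. This function is continuous, and it is positive at the average of the vertices. A maximizer therefore has positive coordinates. By Lemma 3.2 it is the flow of some $\theta\in(0,1)^d$.

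The derivative of $\log\Psi$ at $f$ in the direction $\mathbf 1_{\mathsf{tree}(x)}-f$ is $V(x)-d$. Hence $V(x)\le d$ for every $x$. Since $\mathbb E_PV=d$ and every run has positive probability, $V\equiv d$.

For a Bayesian network, take the uniform distribution. A variable with $k$ values and $N$ parent configurations contributes $kN-N$ to $V(x)$ by telescoping. This is its number of free parameters. □

The hard families in [14, 15] are centered at uniform weights, which can be far from balanced. On a decision list, uniform weights give outcome probabilities $1/2,1/4,\dots$ and $\Gamma=O(1)$, however large $d$ is.

## 4 SHARP SAMPLE COMPLEXITY RESULTS

**Theorem 4.1** (Sample complexity). *Consider any sequence of PC structures $\mathcal G$ and values $\epsilon\to0$, $\delta\le1/8$.*

*(a) If $\log(1/\delta)=o(d)$, then*
$$\Phi_{\mathcal G}(D_{\mathsf{TV}},\epsilon,\delta)=(1+o(1))\frac{d}{2\pi\epsilon^2}.$$

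*(b) If $d=o(\log(1/\delta))$, then*
$$\Phi_{\mathcal G}(D_{\mathsf{TV}},\epsilon,\delta)=(1+o(1))\frac{\log(1/\delta)}{2\epsilon^2},\qquad \Phi_{\mathcal G}(D_{\mathsf{KL}},\epsilon,\delta)=(1+o(1))\frac{\log(1/\delta)}{\epsilon}.$$
*If also $d\to\infty$, then $\Phi_{\mathcal G}(D_{\mathsf H},\epsilon,\delta)=(1+o(1))\log(1/\delta)/(2\epsilon^2)$.*

*(c) There is an absolute $\epsilon_0>0$ such that, for every $\mathcal G$, $\epsilon\le\epsilon_0$ and $\delta\le1/8$, the sample complexity is $\Theta((d+\Lambda)/\epsilon^2)$ for $D_{\mathsf{TV}}$ and $D_{\mathsf H}$, and $\Theta((d+\Lambda)/\epsilon)$ for $D_{\mathsf{KL}}$. The implied constants are absolute.*

*The MLE attains all of these bounds.*

For the expected error, we have bounds at each distribution and each sample size.

**Theorem 4.2** (Expected error). *Let $M\ge1$.*

*(a) In every coin model and for every $\theta$,*
$$\left|\mathbb E D_{\mathsf{TV}}(\hat P\|P_\theta)-\frac{\Gamma(\theta)}{\sqrt{2\pi M}}\right|\le C\frac dM.$$

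*(b) In every coin model, for every $\theta\in(0,1)^d$ and every learner,*
$$\sup_{\theta':\,D_{\mathsf{KL}}(P_\theta\|P_{\theta'})\le\sqrt{d/M}}\mathbb E_{\theta'}D_{\mathsf{TV}}(\hat Q\|P_{\theta'})\ge\frac{\Gamma(\theta)}{\sqrt{2\pi M}}-C\Big(\frac dM\Big)^{5/6}.$$

*(c) For every PC structure and every discrete Bayesian network,*
$$\left|\inf_{\hat Q}\sup_\theta\mathbb E_\theta D_{\mathsf{TV}}(\hat Q\|P_\theta)-\sqrt{\frac d{2\pi M}}\right|\le C\frac dM.$$

### 4.1 THE UPPER BOUND

We begin with a standard tail bound, proved in Appendix A.1.

**Lemma 4.3.** *Let $Z=m\,\mathrm{kl}(k/m\|p)$ with $k\sim\mathrm{Bin}(m,p)$, or let $Z=m\,\mathrm{kl}(p\|\beta)$ with $\beta\sim\mathrm{Beta}(mp,m(1-p))$. Then $\Pr[Z>z]\le2\exp(-z)$. Consequently $\mathbb E\exp(\lambda Z)\le\frac{1+\lambda}{1-\lambda}$ for $0<\lambda<1$.*

In a PC, the chain rule and Lemma 3.2 give $MD_{\mathsf{KL}}(\hat P\|P)=\sum_iZ_i$, where $Z_i=m_i\,\mathrm{kl}(\hat\theta_i\|\theta_i)$. Conditioning successively on the $\mathcal F_i$ yields
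$$\mathbb E\exp\big(\lambda MD_{\mathsf{KL}}(\hat P\|P)\big)\le\Big(\frac{1+\lambda}{1-\lambda}\Big)^d.\tag{3}$$
This is the argument of [14, 15], who use Agrawal's sharper bound [2] at each node.

Pinsker's inequality loses the constant $1/(2\pi)$, so we work instead with the identity
$$D_{\mathsf{TV}}(\hat P\|P)=\mathbb E_{x\sim P}(1-L(x))_+,\qquad L(x)=\hat P(x)/P(x).\tag{4}$$
The plan is to (1) approximate $L(x)-1$ by a Gaussian for each $x$, (2) average over $x$, and (3) show that the resulting bound survives conditioning on a rare event.

**Lemma 4.4** (Gaussian approximation). *In a finite filtration, let $m_j$ and $I_j\in\{0,1\}$ be predictable. Let $k_j$ be adapted, with law $\mathrm{Bin}(m_j,p_j)$ given the past, for constants $p_j\in(0,1]$. Suppose that $\sum_{j:I_j=1}1/(m_jp_j)\le w$ always, for a constant $w\le1$. Put*
$$L^I=\prod_{j:I_j=1}\frac{k_j}{m_jp_j},\qquad\sigma_j^2=\frac{1-p_j}{m_jp_j}\ \text{ if }I_j=1,\qquad \sigma_j=0\ \text{ otherwise}.$$
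*After enlarging the filtration, there are adapted $g_j$, standard normal given the past, with $\|L^I-1-\sum_j\sigma_jg_j\|_2\le Cw$.*

Appendix A.2 proves this lemma, and Appendix A.3 deduces Theorem 4.2(a). The third step is the following proposition, proved in Appendix A.4.

**Proposition 4.5** (Rare events). *Consider a sequence of PCs and sample sizes with $r\to0$. Let $\mathcal E$ be events determined by the data, with $\log(1/\Pr[\mathcal E])=o(d)$. Then $\mathbb E[D_{\mathsf{TV}}(\hat P\|P)\mid\mathcal E]\le(1+o(1))\rho$.*

*Proof of the upper bounds in Theorem 4.1.* For (a), fix $\eta>0$ and take $M=\lceil(1+\eta)d/(2\pi\epsilon^2)\rceil$. Suppose that, along a subsequence, some weights give $\mathcal E=\{D_{\mathsf{TV}}(\hat P\|P)>\epsilon\}$ probability greater than $\delta$. Proposition 4.5 then gives $\epsilon\le(1+o(1))\epsilon/\sqrt{1+\eta}$, a contradiction.

By (3), reverse KL error $\epsilon$ is achieved with probability at least $1-\delta$ once
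$$M\ge\frac1{\lambda\epsilon}\Big(\Lambda+d\log\frac{1+\lambda}{1-\lambda}\Big).$$
By (1), replacing $\epsilon$ by $2\epsilon^2$ covers the other two distances. Let $\lambda\to1$ slowly for (b), and take $\lambda=1/2$ for (c). □

### 4.2 THE LOWER BOUND

Here we (1) put a conjugate prior on the weights, (2) bound the posterior uncertainty about each probability, and (3) center the prior at balanced weights.

Fix $\theta\in(0,1)^d$ and $0<K\le M$. The quantities $f,V,W$ always refer to this $\theta$. Draw the true weights $\theta'$ independently across coins, with
$$\theta'_e\sim\mathrm{Beta}(Kf_e,Kf_{\bar e}).$$
This is the analogue of the BDe prior for Bayesian networks [10]. Dirichlet priors are also used for the categorical lower bound in [11].

Let $\mathcal D$ consist of the data and the learner's randomness. Given $\mathcal D$, the coins have independent Beta laws with parameters $\alpha_e=Kf_e+k_e$. Put $\alpha_i=\alpha_e+\alpha_{\bar e}$, $\bar\theta_e=\alpha_e/\alpha_i$, $\bar P=P_{\bar\theta}$, and
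$$u_e=\frac{\alpha_{\bar e}}{\alpha_e(\alpha_i+1)},\qquad u(x)=\sum_{e\in\mathsf{tree}(x)}u_e,\qquad\bar w(x)=\sum_{e\in\mathsf{tree}(x)}\frac1{\alpha_e}.$$

**Lemma 4.6** (Posterior uncertainty). *The error $\Delta=D_{\mathsf{TV}}(\hat Q\|P_{\theta'})$ of any learner satisfies*
$$\mathbb E[\Delta\mid\mathcal D]\ge B:=\sum_x\bar P(x)\Big(\sqrt{u(x)/(2\pi)}-\bar w(x)\Big)_+.$$

**Proposition 4.7.** *If $\theta$ is balanced, $M\ge4d$ and $K=\sqrt{dM}$, then every learner has*
$$\mathbb E\Delta\ge\rho-7r,\qquad\mathbb E(\rho-\Delta)_+^2\le C\rho^2\big(\sqrt r+d^{-1/2}\big).$$

These are proved in Appendices A.5 and A.6, along with Theorem 4.2(b).

*Proof of Theorem 4.2(c).* The upper bound follows from part (a) and (2). The lower bound follows from Lemma 3.3 and Proposition 4.7. For $M<4d$ it is trivial when $C$ is large enough. □

*Proof of the lower bounds in Theorem 4.1.*

**Part (a).** Fix $\eta\in(0,1)$ and take $M=\lfloor(1-\eta)d/(2\pi\epsilon^2)\rfloor$, so that $\epsilon\le\sqrt{1-\eta}\,\rho$. For small $\epsilon$, Proposition 4.7 and Markov's inequality give
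$$\Pr[\Delta\le\epsilon]\le C_\eta(\epsilon+d^{-1/2}),\tag{5}$$
where $C_\eta$ depends only on $\eta$. Since $\log8\le\Lambda=o(d)$, the right side tends to zero. So $M$ samples do not suffice, and neither do fewer.

**Part (b), total variation and KL.** Coin 1 is always tossed. Make all other coins deterministic, and let $P_0,P_\pm$ have $\theta_1=\frac12,\frac12\pm t$, where $t>\epsilon$. No output is within $\epsilon$ of both $P_+$ and $P_-$. So under $P_0$ the learner misses one of them, say $P_+$, with probability at least $1/2$.

Under $P_0$, the log-likelihood ratio of $P_0^M$ to $P_+^M$ has mean $M\kappa$ and variance $Ms^2$, where
$$\kappa=-\tfrac12\log(1-4t^2),\qquad s=\tfrac12\log\tfrac{1+2t}{1-2t}.$$
It is at most $M\kappa+2s\sqrt M$ with probability at least $3/4$. Changing measure gives $\delta\ge\frac14\exp(-M\kappa-2s\sqrt M)$. Letting $t\downarrow\epsilon$, for $\epsilon\le1/4$, we get
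$$2M\epsilon^2(1+C\epsilon^2)+C\sqrt{M\epsilon^2}\ge\Lambda-\log4.\tag{6}$$
This proves the total variation bound, and (1) gives the KL bound.

**Part (b), Hellinger.** On $(0,1)^d$, the smooth map from weights to flows has a smooth left inverse. Hence $\mathcal P$ has dimension at least $d$. Its vertices correspond to runs, and a vertex $x_0$ has at least $d$ neighbors $x_1,\dots,x_d$.

A distribution whose flow lies on an edge of $\mathcal P$ is supported on the two endpoints. By Lemma 3.2, the circuit therefore represents each $P_j=(1-z)\delta_{x_0}+z\delta_{x_j}$. Take $z=2\epsilon^2/(1-3/d)$.

Let $\hat Q$ be the output when all samples equal $x_0$, and put $q=1-\hat Q(x_0)$. At least half of the indices $j$ have $\hat Q(x_j)\le2q/d$. For these, Cauchy–Schwarz gives
$$1-D_{\mathsf H}(\hat Q\|P_j)^2\le\sqrt{(1-z)(1-q)}+\sqrt{2zq/d}\le\sqrt{1-z+2z/d}<1-\epsilon^2.$$
Averaging over $j$ and the learner's randomness gives $\delta\ge\frac12(1-z)^M$. Thus $M\ge(1-o(1))\Lambda/(2\epsilon^2)$.

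**Part (c).** Since $\Lambda-\log4\ge\Lambda/3$, inequality (6) gives $\Omega(\Lambda/\epsilon^2)$ for total variation. This suffices when $d$ is below an absolute constant. For larger $d$, inequality (5) with $\eta=1/2$ gives $\Omega(d/\epsilon^2)$. The other two divergences follow from (1). □

## 5 CONCLUSION

To leading order, the minimax total variation error of a deterministic and decomposable PC depends only on its number of free parameters. At a particular distribution, the error of the MLE is governed by $\Gamma(\theta)$. Several constants remain undetermined: those for $\log(1/\delta)$ comparable to $d$, the Hellinger and reverse KL constants for $\log(1/\delta)=o(d)$, and the Hellinger constant for bounded $d$. In these cases Theorem 4.1(c) gives the order for every structure.

## A PROOFS

### A.1 PROOF OF LEMMA 4.3

The binomial case is the two-sided Chernoff bound. In the Beta case, write $\beta=G/(G+G')$ with independent Gamma variables of shapes $mp$ and $m(1-p)$. For $t>p$ and $s=(t-p)/(t(1-t))$,
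$$\Pr[\beta\ge t]\le\mathbb E\exp\big(s(1-t)G-stG'\big)=\exp(-m\,\mathrm{kl}(p\|t)).$$
The lower tail is symmetric, and $\mathrm{kl}(p\|\cdot)$ is monotone on each side of $p$. Integrating the tail gives the moment bound. □

### A.2 PROOF OF LEMMA 4.4

We use the following theorem of Rio [18]. A sum of independent centered variables $X_l$ with total variance one can be coupled to a standard normal with mean squared difference at most $C\sum_l\mathbb EX_l^4$.

Hence $k\sim\mathrm{Bin}(m,p)$ can be coupled to a standard normal $g$ so that
$$\mathbb E\big(k-mp-\sqrt{mp(1-p)}\,g\big)^2\le C.$$
Apply this conditionally at each step, using fresh randomness.

Let $\xi_j=k_j/(m_jp_j)-1$ when $I_j=1$, and $\xi_j=0$ otherwise. Martingale differences are orthogonal, so
$$\mathbb E\Big(\sum_j(\xi_j-\sigma_jg_j)\Big)^2\le C\,\mathbb E\sum_{j:I_j=1}(m_jp_j)^{-2}\le Cw^2.$$

Put $L_j=\prod_{l\le j}(1+\xi_l)$. Both $L_j$ and $L_j^2/\prod_{l\le j}(1+\sigma_l^2)$ are martingales, so $\mathbb E(L^I)^2\le\exp(w)$. Also $L^I-1-\sum_j\xi_j=\sum_j(L_{j-1}-1)\xi_j$. By Doob's inequality, the second moment of this sum is at most
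$$w\,\mathbb E\max_j(L_j-1)^2\le4w(\exp(w)-1)\le Cw^2.\qquad\square$$

### A.3 PROOF OF THEOREM 4.2(a)

Fix $x$ with $P(x)>0$ and put $w=2W(x)/M$. By (2) and (4), it suffices to show
$$\Big|\mathbb E(1-L(x))_+-\sqrt{V(x)/(2\pi M)}\Big|\le Cw.\tag{7}$$
If $w>1$, both terms are at most $w$. Otherwise apply Lemma 4.4 to the edges of $\mathsf{tree}(x)$, with $I_e=\mathbb I[m_i\ge Mf_i/2]$. Chebyshev's inequality gives
$$\Pr[L^I\ne L(x)]\le\sum_e\frac4{Mf_i}\le2w.$$

Let $\bar\sigma_e^2=V_e/M$ and $t=m_i/(Mf_i)$. The ratio $\sigma_e/\bar\sigma_e$, when defined, is $t^{-1/2}$ for $t\ge1/2$ and $0$ otherwise. In all cases $|\sigma_e-\bar\sigma_e|\le2\bar\sigma_e|t-1|$. Therefore
$$\mathbb E\Big(\sum_e(\sigma_e-\bar\sigma_e)g_e\Big)^2\le\sum_e\frac{4\bar\sigma_e^2}{Mf_i}\le w^2.$$
So $L^I-1$ is within $Cw$ in $L^2$ of $\sum_e\bar\sigma_eg_e\sim N(0,V(x)/M)$. The negative part of this Gaussian has mean $\sqrt{V(x)/(2\pi M)}$. Since $(1-\ell)_+$ is 1-Lipschitz and lies in $[0,1]$ for $\ell\ge0$, inequality (7) follows. □

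### A.4 PROOF OF PROPOSITION 4.5

Write $\Lambda'=\log(1/\Pr[\mathcal E])=o(d)$. We draw the data conditionally on $\mathcal E$ and draw $x\sim P$ independently. Expectations under this law are written $\mathbb E'$, and $o_{\mathbb P}$ refers to it. For any function $Y$ of the data, Jensen's inequality gives
$$\mathbb E'Y\le\Lambda'+\log\mathbb E\exp(Y).\tag{8}$$
Using $(1-L)_+\le2|1-\sqrt L|$, together with (1), (3) and (8), we get
$$\mathbb E'(1-L(x))_+^2\le4\,\mathbb E'D_{\mathsf{KL}}(\hat P\|P)=O(r).\tag{9}$$
In particular, $\mathbb E'D_{\mathsf{TV}}(\hat P\|P)\to0$.

**Step 1: restoring binomial laws.** We use Marton's coupling method [17]. Given $\mathcal F_{i-1}$, maximally couple the count of heads at coin $i$ to a variable $k_i^\circ\sim\mathrm{Bin}(m_i,\theta_i)$, using fresh randomness. The $m_i$ remain those of the actual data. Define $\theta^\circ,P^\circ,L^\circ,Z_i^\circ$ from these new counts as for the MLE.

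Let $J$ be the set of coins where the two counts differ. The conditioned law has KL divergence $\Lambda'$ from the original law. The chain rule, Pinsker's inequality and Cauchy–Schwarz give
$$\mathbb E'|J|\le\sqrt{d\Lambda'/2}=o(d).$$

Let $h_i$ be the Hellinger distance between the coins $\hat\theta_i$ and $\theta_i^\circ$. It vanishes outside $J$, and $m_ih_i^2\le Z_i+Z_i^\circ$ by (1) and the triangle inequality. So for any $t>0$,
$$\sum_im_ih_i^2\le2t|J|+\sum_i(Z_i-t)_++\sum_i(Z_i^\circ-t)_+.$$
A variable with the tail in Lemma 4.3 satisfies
$$\mathbb E(Z-t)_+\le2\exp(-t),\qquad \mathbb E\exp((Z-t)_+/2)\le1+2\exp(-t).$$
Apply the first bound to each $Z_i^\circ$. Apply the second successively to the $Z_i$ under the original law, and use (8). This gives
$$\mathbb E'\sum_im_ih_i^2\le2t\,\mathbb E'|J|+2\Lambda'+6d\exp(-t).$$
Since $t$ is arbitrary, the left side is $o(d)$.

Now draw $\hat x\sim\hat P$ and write $\sqrt{P^\circ(\hat x)/\hat P(\hat x)}=\prod_i(1+\zeta_i)$, with one factor per coin. Given all counts and the earlier coins of $\hat x$, the variable $\zeta_i$ has mean $-A_ih_i^2$ and second moment at most $2A_ih_i^2$. Lemma 3.2 gives $\mathbb E'\sum_iA_i(\hat x)h_i^2=o(r)$. Hence
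$$\sum_i\zeta_i=o_{\mathbb P}(\sqrt r),\qquad\sum_i\zeta_i^2=o_{\mathbb P}(r),$$
and the product is $1+o_{\mathbb P}(\sqrt r)$. We can couple $\hat x$ and $x$ to agree with probability $1-o(1)$. Therefore
$$L(x)=L^\circ(x)\big(1+o_{\mathbb P}(\sqrt r)\big).\tag{10}$$

**Step 2: lower bounds for most counts.** Fix $T\ge2$. Starting with $R_0=0$, define
$$A_i'=A_i\,\mathbb I[R_{i-1}\le Td],\qquad\varphi_i=\mathbb E_PA_i'.$$
Call $i$ *heavy* if $\varphi_i\ge1/(Td)$. Set $R_i=R_{i-1}+A_i'/\varphi_i$ for heavy $i$, and $R_i=R_{i-1}$ otherwise. Then $R_d\le2Td$ always, and $\mathbb E_PR_d\le d$.

Call $x$ *regular* if $R_d(x)\le Td$ and $A_i'(x)=0$ for all non-heavy $i$. This has probability at least $1-2/T$. A regular run has $A_i'=A_i$ for all $i$ and uses only heavy coins. Since $A_i'$ depends only on earlier coins,
$$V'(x):=\sum_{e\in\mathsf{tree}(x),\ i\text{ heavy}}\frac{A_i'\theta_{\bar e}}{\theta_e\varphi_i}\qquad\text{satisfies}\qquad\mathbb E_PV'\le d.$$

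Let $m_i'\le m_i$ count the samples with $A_i'=1$, and put
$$Y=\sum_{i\text{ heavy}}\Big|\frac{m_i'}{M\varphi_i}-1\Big|.$$
Then $\mathbb EY\le d\sqrt{Tr}$, and replacing one sample changes $Y$ by at most $4Tr$. The bounded differences inequality [4] gives $\log\mathbb E\exp(Y-\mathbb EY)\le2T^2rd$. By (8), $\mathbb E'Y=o(d)$.

Let $J'$ be the set of heavy coins with $m_i<(1-1/T)M\varphi_i$. Since $|J'|\le TY$, we have $\mathbb E'|J'|=o(d)$.

**Step 3: bounding the variance.** For fixed data, any set $H$ of coins and any $s>0$, we claim
$$\Pr_{x\sim P}\Big[\sum_{e\in\mathsf{tree}(x),\,i\in H}\frac1{\theta_em_i}>s\Big]\le3\sqrt{\frac{|H|}{Ms}}+D_{\mathsf{TV}}(\hat P\|P),\tag{11}$$
where $1/0=\infty$. This is a stopping argument in the style of Lenglart [16].

By Lemma 3.2, the sum $\sum_{i\in H:A_i=1}1/m_i$ has mean at most $|H|/M$ under $\hat P$. Under $P$, it therefore exceeds $s'$ with probability at most $|H|/(Ms')+D_{\mathsf{TV}}(\hat P\|P)$. Stop just before its partial sums exceed $s'$. This stopping is predictable, so the stopped version of the sum in (11) has mean at most $2s'$ under $P$. Markov's inequality with $s'=\sqrt{s|H|/M}$ proves (11).

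Apply (11) to all coins with $s=r^{3/4}$, and to $J'$ with $s=r/T$. With probability at least $1-2/T-o(1)$, we obtain
$$\sum_{e\in\mathsf{tree}(x)}\frac1{\theta_em_i}\le r^{3/4},\qquad\sum_{e\in\mathsf{tree}(x)}\frac{\theta_{\bar e}}{\theta_em_i}\le v(x):=\frac{V'(x)}{(1-1/T)M}+\frac rT.\tag{12}$$

**Step 4: conclusion.** Fix $x$. Let $I_e$ indicate that both partial sums in (12), up to and including $e$, obey their bounds. These indicators are predictable. Apply Lemma 4.4 to the counts $k^\circ$, with $w=r^{3/4}$, and put $N=\sum_e\sigma_eg_e$.

We have $\sum_e\sigma_e^2\le v(x)$. For an independent standard normal $g'$, the variable
$$N+\Big(v(x)-\sum_e\sigma_e^2\Big)^{1/2}g'$$
is exactly $N(0,v(x))$, as successive conditioning in its characteristic function shows. Jensen's inequality over $g'$ now gives
$$\mathbb E'[(1-L^I)_+\mid x]\le\sqrt{v(x)/(2\pi)}+Cr^{3/4}.$$

When (12) holds, $L^I=L^\circ(x)$. Also $(1-ab)_+\le(1-a)_++(1-b)_+$ for $a,b\ge0$. So by (10),
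$$(1-L(x))_+\le(1-L^I)_++o(\sqrt r)$$
outside an event of probability at most $2/T+o(1)$. Bound the contribution of that event by (9) and Cauchy–Schwarz. Averaging over $x$ gives
$$\limsup\frac{\mathbb E'D_{\mathsf{TV}}(\hat P\|P)}\rho\le\sqrt{\frac1{1-1/T}+\frac1T}+\frac C{\sqrt T}.$$
Let $T\to\infty$. □

### A.5 PROOF OF LEMMA 4.6

Condition on $\mathcal D$ and fix $x$. It suffices to prove
$$\inf_a\mathbb E\big|P_{\theta'}(x)/\bar P(x)-a\big|\ge\sqrt{2u/\pi}-2\bar w.\tag{13}$$
Since $u\le\bar w$, we may assume $\bar w\le1$.

For $e\in\mathsf{tree}(x)$, the variables $\eta_e=\theta'_e/\bar\theta_e-1$ are independent and centered, with variances $u_e$. The ratio in (13) is $\prod_e(1+\eta_e)$. With $N=\sum_e\eta_e$,
$$\mathbb E\Big(\prod_e(1+\eta_e)-1-N\Big)^2=\prod_e(1+u_e)-1-u\le u^2\le\bar w^2.\tag{14}$$

Integration by parts for the Beta law gives
$$\operatorname{Cov}(\theta'_e,h(\theta'_e))=\mathbb E[\theta'_e(1-\theta'_e)h'(\theta'_e)]/\alpha_i.\tag{15}$$
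Hence $\mathbb E[Nh(N)]=\mathbb E[\tau h'(N)]$, where
$$\tau=\sum_e\frac{\theta'_e(1-\theta'_e)}{\alpha_i\bar\theta_e^2},\qquad\mathbb E\tau=u.$$
Since $t(1-t)$ is 1-Lipschitz on $[0,1]$, we have $\operatorname{Var}\tau\le\sum_eu_e/\alpha_e^2\le u\bar w^2$.

Let $g$ be standard normal. For each 1-Lipschitz $\psi$, Stein's equation $h'(z)-zh(z)=\psi(z)-\mathbb E\psi(g)$ has a solution with $|h'|\le1$ [7]. Thus
$$|\mathbb E\psi(N/\sqrt u)-\mathbb E\psi(g)|\le\mathbb E|1-\tau/u|\le\bar w/\sqrt u.$$
It follows that $\mathbb E|N-a|\ge\mathbb E|\sqrt u\,g-a|-\bar w\ge\sqrt{2u/\pi}-\bar w$ for every $a$. Together with (14), this proves (13). □

### A.6 PROOFS OF PROPOSITION 4.7 AND THEOREM 4.2(b)

Let $f'$ denote the flows of $\theta'$, and let $X$ be an additional sample from $P_{\theta'}$. Its marginal law is $P_\theta$, and its law given $\mathcal D$ is $\bar P$. We use two elementary bounds for $k\sim\mathrm{Bin}(M,p)$:
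$$\mathbb E\frac p{k+1}\le\frac1M,\qquad\mathbb E\frac{p^2}{(k+1)(k+2)}\le\frac1{M^2}.\tag{16}$$

**A bound for every center $\theta$.** If $W(X)\le K$, every edge of $X$ has $\alpha_e\ge1+k_e$. So (16) gives $\mathbb E[\bar w(X)\mathbb I[W(X)\le K]]\le2r$, and
$$\mathbb EB\ge\frac{\mathbb E\big[\mathbb I[W(X)\le K]\sqrt{Mu(X)}\big]}{\sqrt{2\pi M}}-2r.\tag{17}$$

Condition on $X=x$, where $W=W(x)\le K$. For $e\in\mathsf{tree}(x)$, write $Mu_e=V_e\,b/a$ with
$$a=\frac{\alpha_e}{Mf_e},\qquad b=\frac{\alpha_{\bar e}}{(\alpha_i+1)\theta_{\bar e}}=\frac{\mathbb E[\theta'_{\bar e}\mid\mathcal D,x]}{\theta_{\bar e}}.$$

Conditioning on $x$ preserves independence of the weights. It multiplies the mean weight of each edge $e'$ of $x$ by at most $1+1/(Kf_{e'})$, and increases no other mean. The conditional law of each sample is therefore at most $\exp(W/K)P_\theta$ pointwise. Hence
$$\mathbb E[a\mid x]\le1+2W/K+K/M.$$

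Put $n=Kf_i$ and $q=\theta_{\bar e}$. Given $x$, we have $\theta'_{\bar e}\sim\mathrm{Beta}(nq,n(1-q)+1)$. Its first two moments and Jensen's inequality give
$$\mathbb E[b\mid x]=\frac n{n+1}\ge1-\frac WK,\qquad\mathbb E[(b-1)^2\mid x]\le\frac{n/q-n+2}{(n+1)(n+2)}\le\frac1{Kf_{\bar e}}.$$

By the AM–GM inequality, $2\sqrt{b/a}+a\ge3b^{1/3}$. Also $b^{1/3}\ge1+(b-1)/3-(b-1)^2$ for $b\ge0$. Thus
$$\sqrt{b/a}\ge1+\tfrac12(b-1)-\tfrac12(a-1)-\tfrac32(b-1)^2.$$
Cauchy–Schwarz gives $\sqrt{Mu}\sqrt V\ge\sum_e\sqrt{Mu_eV_e}$. Combining these estimates,
$$\mathbb E[\sqrt{Mu}\mid x]\ge\sqrt V\Big(1-\frac K{2M}-\frac{3W}{2K}\Big)-\frac{3U}{2K\sqrt V},\qquad U=\sum_{e\in\mathsf{tree}(x)}\frac1{f_ef_i}.\tag{18}$$

**Proof of Proposition 4.7.** Here $V=d$ and $U\le2dW$. So (18) is at least $\sqrt d\,(1-K/(2M)-5W/K)$. This expression is negative when $W>K$, so we may average it over all $x$ in (17). With $K=\sqrt{dM}$ and (2),
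$$\mathbb E\Delta\ge\mathbb EB\ge\rho(1-11\sqrt r)-2r\ge\rho-7r.$$

Jensen's inequality and (16) give
$$2\pi\,\mathbb EB^2\le\mathbb Eu(X)=\sum_i\mathbb E\frac{f_i'}{\alpha_i+1}\le r.$$
Hence $\mathbb E(B-\rho)^2\le14\rho r$.

It remains to bound the posterior variance of $\Delta$. For Lipschitz $\psi$, choose $h$ with $h'=(\psi')^2$. Then $(\psi(s)-\psi(t))^2\le(s-t)(h(s)-h(t))$. Averaging over two independent copies and using (15) gives Cacoullos's bound [5] under the posterior:
$$\operatorname{Var}\psi(\theta_i')\le\mathbb E[\theta_i'(1-\theta_i')\psi'(\theta_i')^2]/\alpha_i.$$

As a function of $\theta'$, the error $\Delta=\max_{\mathcal A}(P_{\theta'}(\mathcal A)-\hat Q(\mathcal A))$ is a maximum of finitely many polynomials. Almost everywhere, its gradient is that of some $P_{\theta'}(\mathcal A)$. With $x_i\in\{0,1\}$ the outcome of coin $i$, the functions
$$s_i(x)=\frac{A_i(x)(x_i-\theta_i')}{\sqrt{f_i'\theta_i'(1-\theta_i')}}$$
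are orthonormal under $P_{\theta'}$, being normalized martingale differences. So $c_i=\mathbb E_{P_{\theta'}}[\mathbf 1_{\mathcal A}s_i]$ satisfies $\sum_ic_i^2\le1$. Differentiating gives $\theta_i'(1-\theta_i')(\partial_i\Delta)^2=c_i^2f_i'$.

Since $K\ge2d$ and $f_e\ge1/(2d)$, we have $\alpha_i\ge m_i+2$. The Efron–Stein inequality [4] and (16) now give
$$\mathbb E\operatorname{Var}(\Delta\mid\mathcal D)\le\mathbb E\max_i\frac{f_i'}{\alpha_i}\le\Big(\sum_i\mathbb E\frac{(f_i')^2}{(m_i+2)^2}\Big)^{1/2}\le\frac{\sqrt d}M.$$
Finally, Lemma 4.6 gives $(\rho-\Delta)_+\le|\rho-B|+|\Delta-\mathbb E[\Delta\mid\mathcal D]|$. Therefore
$$\mathbb E(\rho-\Delta)_+^2\le28\rho r+2\sqrt d/M\le C\rho^2(\sqrt r+d^{-1/2}).\qquad\square$$

**Proof of Theorem 4.2(b).** By (2), we may assume that $r$ is below a small absolute constant. Take $K=r^{1/3}M$. We claim that for every $x$,
$$\mathbb I[W\le K]\,\mathbb E[\sqrt{Mu}\mid x]\ge\sqrt V\Big(1-\frac K{2M}\Big)-\frac{3W}{\sqrt K}.$$
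If $\sqrt V\le W/\sqrt K$, the right side is nonpositive. Otherwise $W^2/K<V\le W$, so $V\le W<K$, and the claim follows from (18) and $U\le W^2$.

By (2), (17) and Lemma 4.6,
$$\mathbb E\Delta\ge\Gamma(\theta)/\sqrt{2\pi M}-Cr^{5/6}.$$

The quantity $KD_{\mathsf{KL}}(P_\theta\|P_{\theta'})=\sum_iKf_i\,\mathrm{kl}(\theta_i\|\theta_i')$ is a sum of independent terms covered by Lemma 4.3. Taking $\lambda=1/2$ gives
$$\Pr[D_{\mathsf{KL}}(P_\theta\|P_{\theta'})>\sqrt r]\le\big(3\exp(-r^{-1/6}/2)\big)^d\le Cr.$$
Since $\Delta\le1$, discarding these weights lowers the average error by at most $Cr$. The supremum over the remaining weights is at least what is left of that average. □
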